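# Technical Note—Nearly Optimal Sample Sizes for Nonconvex Appointment Scheduling in Project Networks and Processor Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent samples are needed to set appointment times whose expected cost is within a factor $1+\epsilon$ of optimal, when the joint distribution of the durations is unknown and arbitrary. The jobs are linked by an acyclic precedence network and by pools of identical processors, which serve them in a fixed order. Costs must be Lipschitz and at least proportional to waiting and idle time. They need not be convex, and the schedule may be restricted to any closed set. We prove that the sample average approximation succeeds with probability $1-\delta$ from $O(K\epsilon^{-2}(\ln^3(2m)+\ln(1/\delta)))$ samples. Here $m$ is the size of the system and $K$ is the largest cost-weighted number of jobs downstream of one job. For every precedence network with unconstrained schedules and linear costs in which overage is at least as expensive as underage, every procedure needs $\Omega(K\epsilon^{-2}\ln(1/\delta))$ samples. We also give a nearly matching lower bound for a processor pool and show that one factor $\ln m$ can be necessary. The results concern sample size, not running time.

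*Subject classifications:* appointment scheduling; project management; multiple servers; sample average approximation; nonconvex optimization.

## 1. Introduction

Begen, Levi, and Queyranne (2012) showed that a near-optimal appointment schedule can be learned from a number of samples that does not depend on the duration distribution. They treat $n$ jobs on one processor, under a condition on the cost rates that makes the objective convex, and their bound grows as $n^6\ln n$.

The applications behind their work, such as surgical suites and projects, usually have several processors or activities that merge. Convexity can then fail even when all cost rates are equal. We show that the distribution-free guarantee survives in such systems. For a broad class of them we determine the required sample size up to logarithmic factors.

### 1.1. Appointment Systems

There are $n$ jobs. A *schedule* $\mathbf A\in\mathbb R^n$ gives their appointment times and is chosen in advance. A *scenario* $\mathbf p$ lists the realized nonnegative durations. Jobs interact in two ways.

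- **Precedence.** There is a set of arcs $(i,j)$ with $0\le i<j\le n$. Node $0$ is the opening of the system and has start time $S_0=0$. Arc $(i,j)$ is an activity of duration $p_{ij}$.
- **Pools.** Pool $q$ has $c_q\ge1$ identical units, all free at time $0$, and serves a set $J_q$ of jobs in index order. Job $j\in J_q$ claims the unit with the earliest free time, denoted $T_{qj}$. That unit is free again at $S_j+p_{qj}$.

A job may belong to several pools. Every job has an incoming arc or belongs to a pool. Its ready time and start time are
$$R_j=\max\big(\{S_i+p_{ij}:(i,j)\text{ is an arc}\}\cup\{T_{qj}:j\in J_q\}\big),\qquad S_j=\max\{A_j,R_j\}.$$
Its underage is $I_j=(A_j-R_j)^+$ and its overage is $W_j=(R_j-A_j)^+$. The basic example of a cost is the *linear cost*
$$F(\mathbf A\mid\mathbf p)=\sum_{j=1}^n(u_jI_j+o_jW_j),\qquad u_j,o_j>0. \tag{1}$$

A system without pools is a *project network*. The path $0\to1\to\cdots\to n$ with cost (1) is the model of Begen et al. (2012). One pool without arcs, under the constraint $A_1\le\cdots\le A_n$, is a first-come-first-served clinic with several servers.

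Three jobs suffice to lose convexity. Take arcs $(0,1),(0,2),(1,3),(2,3)$, zero durations, and unit rates. For $A_3=2$ and $A_1,A_2\in[0,1]$, the cost is $2+\min\{A_1,A_2\}$.

### 1.2. Scheduling from Samples

Let $\mathcal A\subseteq\mathbb R^n$ be a nonempty closed set of feasible schedules. It can encode time slots, due dates, breaks, or templates shared by several rooms. The scenario is random, and its components may be dependent. Put $F(\mathbf A)=\mathrm E\,F(\mathbf A\mid\mathbf p)$ and $F^*=\min_{\mathcal A}F$. Our only assumption on the distribution is that $F$ is finite.

We observe $N$ independent scenarios and write $\hat F(\mathbf A)$ for the average cost over them. The *sample average approximation* (SAA) minimizes $\hat F$ over $\mathcal A$. The *sample complexity* $N^*(\epsilon,\delta)$ is the least $N$ for which some procedure, possibly randomized, has the following guarantee. For every distribution, it returns $\mathbf A\in\mathcal A$ with $F(\mathbf A)\le(1+\epsilon)F^*$ with probability at least $1-\delta$.

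Section 2 states the cost assumptions. Section 3 develops the upper bound, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendix.

### 1.3. Brief Literature Review

Distribution-free relative guarantees were obtained for inventory models by Levi et al. (2007) and refined by Levi et al. (2015). Cheung and Simchi-Levi (2019) proved a newsvendor lower bound by comparing two nearby distributions, as we do in Theorems 11 and 12.

For one processor, Begen and Queyranne (2011) established discrete convexity, and Begen et al. (2012) derived their sample bound from the subdifferential. Ge et al. (2014) treat piecewise linear costs through a dual network flow structure and also give a sample bound. Multiple servers are studied by Kuiper and Lee (2022), and planned lead times in assembly systems by Jansen et al. (2019). We know of no published distribution-free relative guarantee for nonconvex schedules in networks or pools.

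General SAA bounds (Kleywegt et al. 2002, Shapiro 2007) allow nonconvexity, but they are additive and involve variances or the size of the feasible set. Closest in spirit to our work is that of Xie et al. (2024). For bounded demands, they show that base-stock policies with one parameter per period have an additive per-period error that does not grow with the horizon. Their proof uses scale-sensitive dimensions.

Our probabilistic tool is chaining over sup-norm covers. Its use for relative approximation goes back to work on subspaces of $L_1$ (Bourgain et al. 1989); see also Jambulapati et al. (2024). Counting objects through short descriptions is the idea of sample compression (Littlestone and Warmuth 1986). Our treatment of pools uses the sorted-vector recursion of Kiefer and Wolfowitz (1955).

### 1.4. Our Contributions

1. **An upper bound without convexity.** For every system of §1.1, every closed feasible set, and every cost satisfying Definition 1, SAA needs a number of samples linear in a parameter $K$, up to logarithms (Theorem 9). For linear costs with rates in a fixed positive range, $K=O(n)$ in a project network or a single pool.

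2. **A characterization for each project network.** Suppose schedules are unconstrained and the cost is linear with $u_j\le o_j$. Then the sample complexity is, up to a factor $\ln^3(2n)$,
$$\epsilon^{-2}\ln(1/\delta)\,\max_i\frac{\text{total overage rate of job } i \text{ and the jobs downstream of it}}{u_i}$$
(Theorem 11). With equal rates, a chain of $n$ jobs needs about $n$ samples, whereas a balanced assembly tree of $n$ jobs needs polylogarithmically many. Some networks do require a factor $\ln n$ (Theorem 13).

3. **The effect of pooling.** With unit rates, $n$ jobs split evenly among $c$ dedicated processors need about $n/c$ samples. If $c\le n/2$ processors are pooled, about $n$ samples are necessary and sufficient (Theorem 12).

4. **A compression lemma.** In a fixed scenario, a schedule with total waiting and idle time at most $V$ is determined to accuracy $O(V/k)$ by $k$ short entries, however large the system is (Lemma 5). This lemma takes the place of convexity.

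## 2. Preliminaries

Throughout, $C$ is an absolute constant whose value may change between occurrences. The *size* of the system is $m=n+\sum_q|J_q|$.

Write $i\preceq j$, and call $j$ *downstream* of $i$, if $i=j$ or a sequence of steps leads from job $i$ to job $j$. Each step follows an arc or moves to a later job of the same pool. Put
$$U_j=\{i:i\preceq j\},\qquad \|\mathbf A\|_j=\max_{i\in U_j}|A_i|.$$
The *mismatch* of job $j$ and the *upstream mismatch* of job $j$ are
$$y_j=I_j+W_j+\sum_{q:\,j\in J_q}(S_j-T_{qj}),\qquad Y_j(\mathbf A\mid\mathbf p)=\sum_{i\in U_j}y_i.$$
The term $S_j-T_{qj}\ge0$ is the idle time of the unit that job $j$ claims from pool $q$.

**Definition 1.** A cost $F(\mathbf A\mid\mathbf p)=\sum_jf_j(\mathbf A\mid\mathbf p)$, with each $f_j$ measurable in $\mathbf p$, is *admissible* if there are numbers $\nu_j,L_j>0$ such that, for all $\mathbf A,\mathbf B,\mathbf p$,
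$$f_j(\mathbf A\mid\mathbf p)\ge\nu_jy_j,\qquad |f_j(\mathbf A\mid\mathbf p)-f_j(\mathbf B\mid\mathbf p)|\le L_j\|\mathbf A-\mathbf B\|_j. \tag{2}$$

**Definition 2.** The *reach* of a system with an admissible cost is
$$K=\max_i\ \frac1{\nu_i}\sum_{j\succeq i}L_j.$$

Letting $A_j\to\infty$ in (2) shows that $L_j\ge\nu_j$, so $K\ge1$.

**Remark 3.** Lemma 4(a) below shows that the following costs are admissible.

- In a project network, cost (1) has $\nu_j=\min\{u_j,o_j\}$ and $L_j=2\max\{u_j,o_j\}$.
- In one pool without arcs, $y_j=2I_j+W_j$. Cost (1) has $\nu_j=\min\{u_j/2,o_j\}$ and the same $L_j$.
- In a general system, it suffices to add to (1) a positive linear charge on each idle time $S_j-T_{qj}$.

One may also add overtime costs, use nonlinear Lipschitz penalties that dominate linear ones, or let the rates vary with the scenario between fixed positive bounds.

**Lemma 4.** *Fix a scenario $\mathbf p$, and let $S^0_j$ be the start times under the schedule $\mathbf 0$.*

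*(a) $R_j$, $S_j$, and $T_{qj}$ are nondecreasing in $\mathbf A$ and $1$-Lipschitz in $\|\cdot\|_j$. Hence $Y_j$ is $2m$-Lipschitz in $\|\cdot\|_j$.*

*(b) $S^0_j\le R_j\le S_j\le S_j^0+\sum_{i\in U_j}I_i$ for every schedule.*

*(c) $\|\mathbf A-\mathbf B\|_j\le Y_j(\mathbf A\mid\mathbf p)+Y_j(\mathbf B\mid\mathbf p)$ for all $\mathbf A,\mathbf B$.*

*(d) For an admissible cost, $\sum_jL_jY_j(\mathbf A\mid\mathbf p)\le K\,F(\mathbf A\mid\mathbf p)$.*

From now on the cost is admissible. By (2) and Lemma 4(c), $F$ and $\hat F$ are continuous and have bounded sublevel sets, so they attain their minima on $\mathcal A$.

## 3. Sampling Approach

The analysis has three steps. We first count the schedules that have small mismatch. We then bound the sampling error of each job's cost in terms of its upstream mismatch. Finally we add these errors using Lemma 4(d).

In Lemmas 5–7, a job $j$ and a number $V>0$ are fixed. Schedules are restricted to the coordinates in $U_j$, and diameters refer to $\|\cdot\|_j$.

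**Lemma 5 (Compression).** *For every scenario $\mathbf p$ and integer $k\ge1$, the set $\{\mathbf A:Y_j(\mathbf A\mid\mathbf p)\le V\}$ is a union of at most*
$$\min\{(5mk)^k,\ (k+2)^{2m}\}$$
*sets of diameter at most $4V/k$.*

Two features of this bound matter. The size of the system enters the first expression only through the base. The exponent is linear in $k$, where a quadratic exponent would cost a power of $m$ in the final sample size.

Write $\bar Y_j(\mathbf A)=\mathrm E\,Y_j(\mathbf A\mid\mathbf p)$ and $\bar f_j(\mathbf A)=\mathrm E\,f_j(\mathbf A\mid\mathbf p)$, and put
$$\mathcal S_j(V)=\{\mathbf A:\bar Y_j(\mathbf A)\le V\}.$$
A single scenario need not give small mismatch to all members of this set, but a short list of scenarios does. This yields the next lemma.

**Lemma 6.** *The set $\mathcal S_j(V)$ is compact and has diameter at most $2V$. For every integer $k\ge1$, it is a union of at most $\exp(C\min\{k,m\}\ln(2mk))$ sets of diameter at most $12V/k$.*

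Let $\Delta_j(\mathbf A)$ be the sample average of $f_j(\mathbf A\mid\cdot)$ minus $\bar f_j(\mathbf A)$. The durations may have infinite variance, so we control only differences of these errors.

**Lemma 7.** *Let $0<\delta<1$ and $\Lambda=\ln^3(2m)+\ln(1/\delta)$. With probability at least $1-\delta$, all $\mathbf A,\mathbf B\in\mathcal S_j(V)$ satisfy*
$$|\Delta_j(\mathbf A)-\Delta_j(\mathbf B)|\le C\sqrt{\frac{L_jV\,(\bar f_j(\mathbf A)+\bar f_j(\mathbf B))\,\Lambda}{N}}+C\,\frac{L_jV\Lambda}{N}.$$

Put $Z(\mathbf A)=\sum_jL_j\bar Y_j(\mathbf A)$. By Lemma 4(d), $Z(\mathbf A)\le KF(\mathbf A)$.

**Theorem 8 (Uniform Comparison).** *Fix a schedule $\mathbf B$ with $F(\mathbf B)>0$. Let $M\ge2$, $0<\epsilon\le1$, and $0<\delta<1$, and suppose that*
$$N\ge CK\epsilon^{-2}\big(\ln^3(2m)+\ln(1/\delta)+\ln\ln(2M)\big).$$
*Then, with probability at least $1-\delta$,*
$$\big|[\hat F(\mathbf A)-\hat F(\mathbf B)]-[F(\mathbf A)-F(\mathbf B)]\big|\le\epsilon\,(F(\mathbf A)+F(\mathbf B))$$
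*for all $\mathbf A$ with $Z(\mathbf A)\le MKF(\mathbf B)$. This includes all $\mathbf A$ with $F(\mathbf A)\le MF(\mathbf B)$.*

Our main result follows.

**Theorem 9.** *Consider any system of §1.1 with an admissible cost, any nonempty closed set $\mathcal A$, and any distribution for which $F$ is finite. Let $0<\epsilon\le1$ and $0<\delta<1$. If*
$$N\ge CK\epsilon^{-2}\big(\ln^3(2m)+\ln(1/\delta)\big),$$
*then, with probability at least $1-\delta$, every $\hat{\mathbf A}\in\mathcal A$ with $\hat F(\hat{\mathbf A})\le\min_{\mathcal A}\hat F+\epsilon F^*/4$ satisfies*
$$F(\hat{\mathbf A})\le(1+\epsilon)F^*.$$
*In particular, this holds for every SAA solution.*

**Remark 10.** On one processor with all rates in $[\nu,L]$, we have $K\le2nL/\nu$. The bound of Begen et al. (2012) is of order $n^6(L/\nu)^2\epsilon^{-2}\ln(n/\delta)$. Theorem 9 gives order $n(L/\nu)\epsilon^{-2}(\ln^3(2n)+\ln(1/\delta))$. It needs neither their monotonicity condition on the rates nor integer durations.

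## 4. Lower Bounds

In this section the cost is (1), $\mathcal A=\mathbb R^n$, and $0<\delta<1/4$. The lower bounds apply to every procedure, and the distributions used have bounded integer durations.

**Theorem 11 (Every Project Network).** *For a project network, put*
$$K_0=\max_i\frac1{u_i}\sum_{j\succeq i}o_j,\qquad \rho=\max\Big\{1,\max_j\frac{u_j}{o_j}\Big\}.$$
*For $0<\epsilon<1/2$,*
$$\frac{K_0}{16\epsilon^2}\ln\frac1{4\delta}\ \le\ N^*(\epsilon,\delta)\ \le\ \frac{C\rho^2K_0}{\epsilon^2}\Big(\ln^3(2n)+\ln\frac1\delta\Big).$$

If $u_j\le o_j$ for all $j$, then $\rho=1$ and $K=2K_0$. With equal rates, $K_0$ is the largest number of jobs downstream of one job. Thus, up to logarithms, the amount of data needed depends only on how far one delay can spread.

**Theorem 12 (A Pool).** *Consider $n$ jobs served by one pool of $c<n$ units, with no arcs and unit rates. For $0<\epsilon<1/2$,*
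$$\frac{n-c}{16\epsilon^2}\ln\frac1{4\delta}\ \le\ N^*(\epsilon,\delta)\ \le\ \frac{Cn}{\epsilon^2}\Big(\ln^3(2n)+\ln\frac1\delta\Big).$$
*Both bounds also hold under the constraint $A_1\le\cdots\le A_n$.*

By contrast, $c$ dedicated processors with $n/c$ jobs each form $c$ paths, for which $K_0=n/c$.

The next result shows that the bound in Theorem 9 must depend on the size of the system as well as on its reach.

**Theorem 13 (One Logarithm Is Necessary).** *For every integer $d\ge4$ and every $\kappa\ge6$, there is a project network with $d+1$ jobs, $u_j=o_j$ for all $j$, and $K_0=\kappa+1$, such that for $0<\epsilon\le1/12$,*
$$N^*(\epsilon,\delta)\ge\frac{\kappa\ln d}{192\,\epsilon^2}.$$

## 5. Conclusion

Distribution-free guarantees in appointment scheduling do not require convexity, a single processor, or unconstrained schedules. For admissible costs and a fixed service order, the sample size is at most the reach of the system times $\epsilon^{-2}$ and logarithmic factors. This is nearly optimal for every project network with linear costs and bounded ratios $u_j/o_j$. It is also nearly optimal for a pool with unit rates and at least twice as many jobs as units.

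Two limitations remain. We do not give an efficient algorithm for the nonconvex sample problem, although Theorem 9 applies to any method that solves it to the stated tolerance. Also, the worst-case power of the logarithm lies between one and three, and we do not know its value.

## Appendix. Proofs

Deleting all jobs outside $U_j$ changes no time associated with a job in $U_j$. In statements about a fixed $j$ we may therefore assume that $U_j$ is the whole system. Its size is at most $m$.

### Proof of Lemma 4

Describe a pool by the sorted vector $(x_1,\dots,x_c)$ of its free times. Serving job $i$ replaces this vector by the sorted version of $(S_i+p_{qi},x_2,\dots,x_c)$. Sorting and taking maxima preserve the coordinatewise order and commute with adding a constant.

(a) Suppose $A_i\le B_i+t$ for all $i$, where $t\ge0$. By induction over the jobs, every ready time, start time, and sorted free time under $\mathbf A$ exceeds its counterpart under $\mathbf B$ by at most $t$. This gives monotonicity and the Lipschitz property. The function $Y_j$ is a sum of at most $m$ terms $|A_i-R_i|$ or $S_i-T_{qi}$, and each is $2$-Lipschitz.

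(b) Ready times are nonnegative. Hence replacing $\mathbf A$ by its positive part changes no ready time or start time, and the ready times under $\mathbf 0$ equal $S_i^0$. Monotonicity gives $R_j\ge S_j^0$.

For the upper bound, use $S_i=R_i+I_i$. By induction, after job $l$ is served, all start times so far and all sorted free times exceed their counterparts under $\mathbf 0$ by at most $\sum_{i\le l}I_i$.

(c) For $i\in U_j$ we have $A_i=S_i-W_i$. So (b) gives $|A_i-S_i^0|\le Y_j(\mathbf A\mid\mathbf p)$. Apply this to $\mathbf A$ and to $\mathbf B$.

(d) We have $\sum_jL_jY_j=\sum_iy_i\sum_{j\succeq i}L_j\le K\sum_i\nu_iy_i\le KF(\mathbf A\mid\mathbf p)$. ∎

### Proof of Lemma 5

Put $\eta=V/k$, and let $\mathbf A$ have total mismatch at most $V$. Define rounded start times
$$\tilde S_i=S_i^0+\eta\lfloor(S_i-S_i^0)/\eta\rfloor .$$
By Lemma 4(b), $\tilde S_i$ is specified by an integer in $\{0,\dots,k\}$, and $S_i-\eta<\tilde S_i\le S_i$. We construct a *record* of at most $k$ entries. Together with the fixed scenario $\mathbf p$, it will locate each $A_i$ in an interval of length $4\eta$.

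*Step 1: jobs in pools.* For each pool $q$, run a shadow copy of that pool alone, with all units free at time $0$. When $i\in J_q$ is served, let $T'_{qi}$ be the earliest shadow free time.

- If $S_i-T'_{qi}<2\eta$, put $S'_{qi}=T'_{qi}$.
- Otherwise, enter $(q,i,\tilde S_i)$ in the record and put $S'_{qi}=\tilde S_i$.

The shadow unit becomes free again at $S'_{qi}+p_{qi}$. The whole shadow run can be reproduced from $\mathbf p$ and the record.

We claim that the sorted shadow vector never exceeds the sorted true vector in any coordinate. If this holds before job $i$, then $T'_{qi}\le T_{qi}\le S_i$. So $S'_{qi}\le S_i$ in both cases, and the update preserves the order. This proves the claim and also gives
$$0\le S_i-S'_{qi}<2\eta.$$

Let $G$ be the sum of the true free times minus the sum of the shadow free times. It starts at $0$ and remains nonnegative. Serving job $i$ changes it by
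$$(S_i-T_{qi})-(S'_{qi}-T'_{qi}).$$
The second bracket is $0$ when no entry is made and exceeds $\eta$ when an entry is made. Therefore pool $q$ contributes at most $\eta^{-1}\sum_{i\in J_q}(S_i-T_{qi})$ entries.

For a job $i$ that belongs to a pool, define $S'_i=S'_{qi}$, where $q$ is the first pool containing it.

*Step 2: the other jobs.* Give each job $i$ that belongs to no pool a parent $l$ with $R_i=S_l+p_{li}$. Then
$$S_i=S_l+p_{li}+I_i. \tag{3}$$
The parent links form a forest whose roots are node $0$ and the jobs in pools. Visit the nonroot jobs in decreasing index order, compute
$$h_i=I_i+\max\big(\{0\}\cup\{h_l:l\text{ is an unmarked child of }i\}\big),$$
and *mark* $i$ if $h_i\ge\eta$. Enter $(i,\tilde S_i)$ in the record for each marked $i$.

Each marked job heads a downward path whose other vertices are unmarked and whose total underage is at least $\eta$. These paths are disjoint, because an unmarked vertex has at most one nearest marked ancestor. So this step contributes at most $\eta^{-1}\sum_iI_i$ entries.

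Put $S'_0=0$ and $S'_i=\tilde S_i$ for marked $i$. For unmarked nonroot jobs, in increasing index order, put
$$S'_i=\max_{(l,i)\text{ an arc}}(S'_l+p_{li}).$$
This computation uses only $\mathbf p$ and the record. In particular, it does not use the forest. Induction gives $S'_i\le S_i$ for all $i$.

Let $i$ be an unmarked nonroot job. Follow parent links to the first vertex $i_0$ that is marked or is a root. Write the resulting path as $i_0,i_1,\dots,i_r=i$. The jobs $i_1,\dots,i_r$ are unmarked, so $\sum_{t=1}^rI_{i_t}\le h_{i_1}<\eta$. Also $S'_{i_t}\ge S'_{i_{t-1}}+p_{i_{t-1}i_t}$ for each $t\ge1$. Comparing this with (3) gives
$$S_i-S'_i\le S_{i_0}-S'_{i_0}+\sum_{t=1}^rI_{i_t}<3\eta.$$
Thus $0\le S_i-S'_i<3\eta$ for every job.

*Step 3: overage.* Enter $(i,\lfloor W_i/\eta\rfloor)$ whenever $W_i\ge\eta$. This contributes at most $\eta^{-1}\sum_iW_i$ entries. Since $A_i=S_i-W_i$,
$$-\eta<A_i-\big(S'_i-\eta\lfloor W_i/\eta\rfloor\big)<3\eta .$$
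Two schedules with the same record are therefore within $4\eta$ of each other.

*Counting.* The three steps produce at most $V/\eta=k$ entries in total. There are at most $2m$ places for an entry: one per pool membership and two per job. Each place is empty or holds one of $k+1$ values. The number of records is thus at most $(k+2)^{2m}$. It is also at most $(2m(k+1)+1)^k\le(5mk)^k$. ∎

### Proof of Lemma 6

The function $\bar Y_j$ is continuous. Taking expectations in Lemma 4(c) bounds the diameter by $2V$, so $\mathcal S_j(V)$ is compact.

Cover $\mathcal S_j(V)$ by at most $(4m)^n$ cubes of side $V/(2m)$. Choose a point of $\mathcal S_j(V)$ in each cube that meets it. By Markov's inequality, each chosen point satisfies $Y_j\le2V$ with probability at least $1/2$.

Draw $r=\lfloor n\log_2(4m)\rfloor+1\le4m^2$ independent scenarios. The probability that some chosen point has $Y_j>2V$ in all of them is at most $(4m)^n2^{-r}<1$. Fix $r$ scenarios for which this does not happen.

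By Lemma 4(a), every member of $\mathcal S_j(V)$ has $Y_j\le3V$ in at least one of these scenarios. Apply Lemma 5 to each scenario, with $3V$ in place of $V$. This covers $\mathcal S_j(V)$ by at most
$$4m^2\min\{(5mk)^k,(k+2)^{2m}\}$$
sets of diameter at most $12V/k$. Use the first expression for $k\le m$ and the second for $k>m$. ∎

### Proof of Lemma 7

We use Bernstein's inequality in the following form (see Boucheron et al. 2013, Chapter 2). If $|X|\le b$, then with probability at least $1-2e^{-t}$, the average of $N$ independent copies of $X$ differs from $\mathrm EX$ by at most
$$\sqrt{2t\,\mathrm EX^2/N}+2bt/N.$$

For $s\ge1$, Lemma 6 with $k=2^s$ writes $\mathcal S_j(V)$ as a union of at most $e^{H_s}$ cells of diameter at most $12V2^{-s}$, where
$$H_s=C\min\{2^s,m\}\ln(2^{s+1}m).$$
At level $s=0$, use $\mathcal S_j(V)$ itself as the only cell. Taking closures, we may assume that all cells are compact.

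In each nonempty cell choose a *minimizer of $\bar f_j$*. For $\mathbf A\in\mathcal S_j(V)$, let $\pi_s\mathbf A$ be the point chosen in some level-$s$ cell containing $\mathbf A$. Then
$$\|\pi_s\mathbf A-\mathbf A\|_j\le12V2^{-s},\qquad \bar f_j(\pi_s\mathbf A)\le\bar f_j(\mathbf A),$$
and $\pi_0\mathbf A$ does not depend on $\mathbf A$.

Consider the increment $X=f_j(\pi_s\mathbf A\mid\mathbf p)-f_j(\pi_{s-1}\mathbf A\mid\mathbf p)$. By (2), $|X|\le b_s:=36L_jV2^{-s}$. Since $f_j\ge0$,
$$\mathrm EX^2\le b_s\,\mathrm E|X|\le b_s\big(\bar f_j(\pi_s\mathbf A)+\bar f_j(\pi_{s-1}\mathbf A)\big)\le2b_s\bar f_j(\mathbf A).$$

There are at most $e^{2H_s}$ distinct increments at level $s$. Apply Bernstein's inequality to each of them with $t_s=2H_s+\ln(2^{s+1}/\delta)$. The total failure probability is at most $\sum_{s\ge1}\delta2^{-s}=\delta$.

The function $\Delta_j$ is continuous and $\pi_s\mathbf A\to\mathbf A$. Summing over the levels therefore gives, simultaneously for all $\mathbf A\in\mathcal S_j(V)$,
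$$|\Delta_j(\mathbf A)-\Delta_j(\pi_0\mathbf A)|\le C\sqrt{\frac{L_jV\bar f_j(\mathbf A)}N}\sum_{s\ge1}\sqrt{2^{-s}t_s}+C\frac{L_jV}N\sum_{s\ge1}2^{-s}t_s .$$

At most $\log_2m$ levels $s\ge1$ have $2^s\le m$, and each of them has $2^{-s}H_s\le C\ln(2m)$. At the remaining levels,
$$2^{-s}H_s\le C\,(m2^{-s})\big(\ln(2m)+\ln(2^s/m)\big),$$
which decays geometrically. Hence
$$\sum_{s\ge1}\sqrt{2^{-s}t_s}\le C\sqrt\Lambda,\qquad\sum_{s\ge1}2^{-s}t_s\le C\Lambda.$$
Apply the resulting bound to $\mathbf A$ and to $\mathbf B$, and use $\pi_0\mathbf A=\pi_0\mathbf B$. ∎

### Proof of Theorem 8

For each job $j$, consider the scales
$$2^tKF(\mathbf B)/(nL_j),\qquad t=0,1,\dots,t_{\max}=\lceil\log_2(nM)\rceil .$$
Apply Lemma 7 to every job and every scale, with failure probability $\delta/(n(t_{\max}+1))$ each. With probability at least $1-\delta$, all its conclusions hold with a common value
$$\Lambda\le C\big(\ln^3(2m)+\ln(1/\delta)+\ln\ln(2M)\big).$$

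Let $Z(\mathbf A)\le MKF(\mathbf B)$, and put $\Phi=F(\mathbf A)+F(\mathbf B)$. Let $V_j$ be the smallest scale for job $j$ that is at least $\max\{\bar Y_j(\mathbf A),\bar Y_j(\mathbf B)\}$. Such a scale exists, because $L_j$ times this maximum is at most $MKF(\mathbf B)$. Moreover,
$$\sum_jL_jV_j\le2Z(\mathbf A)+2Z(\mathbf B)+KF(\mathbf B)\le3K\Phi .$$

We also have $\sum_j(\bar f_j(\mathbf A)+\bar f_j(\mathbf B))=\Phi$. Summing Lemma 7 over the jobs and applying the Cauchy–Schwarz inequality gives
$$\Big|\sum_j\big(\Delta_j(\mathbf A)-\Delta_j(\mathbf B)\big)\Big|\le C\Phi\Big(\sqrt{K\Lambda/N}+K\Lambda/N\Big).$$
The right side is at most $\epsilon\Phi$ when the constant in the hypothesis is large enough. ∎

### Proof of Theorem 9

Let $\mathbf A^*$ minimize $F$ over $\mathcal A$. By Markov's inequality, $\hat F(\mathbf A^*)\le2F^*/\delta$ with probability at least $1-\delta/2$. Assume this event, and let $\hat{\mathbf A}$ be as in the theorem. Averaging Lemma 4(c) and (d) over the samples gives
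$$\sum_jL_j\|\hat{\mathbf A}-\mathbf A^*\|_j\le K\big(\hat F(\hat{\mathbf A})+\hat F(\mathbf A^*)\big)\le5KF^*/\delta .$$
If $F^*=0$, this forces $\hat{\mathbf A}=\mathbf A^*$, and we are done. Otherwise, Lemma 4(a) gives
$$Z(\hat{\mathbf A})\le Z(\mathbf A^*)+10mKF^*/\delta\le(11m/\delta)\,KF^* .$$

Apply Theorem 8 with $\mathbf B=\mathbf A^*$, $M=11m/\delta$, accuracy $\epsilon/4$, and failure probability $\delta/2$. The term $\ln\ln(2M)$ is absorbed by the other two terms. On the intersection of the two events,
$$F(\hat{\mathbf A})-F^*\le\tfrac\epsilon4F^*+\tfrac\epsilon4\big(F(\hat{\mathbf A})+F^*\big).$$
Thus $(1-\epsilon/4)(F(\hat{\mathbf A})-F^*)\le\frac34\epsilon F^*$. The claim follows because $\epsilon\le1$. ∎

### A Two-Scenario Bound

**Lemma 14.** *Let $a(\mathbf A)$ and $b(\mathbf A)$ be the costs in two scenarios $\mathbf p^0$ and $\mathbf p^1$. Suppose there are $\kappa,w>0$ and feasible schedules $\mathbf A^0,\mathbf A^1$ such that*
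$$a(\mathbf A^0)=b(\mathbf A^1)=0,\qquad b(\mathbf A^0)=\kappa w,\qquad a(\mathbf A^1)=w,$$
*and suppose that $a(\mathbf A)+b(\mathbf A)/\kappa\ge w$ for all $\mathbf A$. Then, for $0<\epsilon<1/2$ and $0<\delta<1/4$,*
$$N^*(\epsilon,\delta)\ge\frac{\kappa}{16\epsilon^2}\ln\frac1{4\delta}.$$

*Proof.* Let $P_\pm$ give odds $r_\pm=(1\pm2\epsilon)/\kappa$ to $\mathbf p^1$ against $\mathbf p^0$. Under $P_\pm$, the expected cost is proportional to $a+r_\pm b$.

Suppose a schedule is $(1+\epsilon)$-optimal under both distributions. Comparing it with $\mathbf A^0$ and with $\mathbf A^1$ gives
$$a+r_-b\le(1+\epsilon)(1-2\epsilon)w,\qquad a+r_+b\le(1+\epsilon)w.$$
Averaging yields $a+b/\kappa\le(1-\epsilon^2)w$, a contradiction. A successful procedure therefore distinguishes $P_-$ from $P_+$, with both error probabilities at most $\delta$.

Bounding the Kullback–Leibler divergence by the chi-square divergence gives
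$$\mathrm{KL}(P_-\|P_+)\le\frac{(r_+-r_-)^2}{r_+(1+r_-)^2}\le\frac{16\epsilon^2}\kappa .$$
By the Bretagnolle–Huber inequality (Tsybakov 2009, Chapter 2), the two error probabilities sum to at least $\frac12\exp(-N\,\mathrm{KL}(P_-\|P_+))$. Hence $4\delta\ge\exp(-16N\epsilon^2/\kappa)$. ∎

### Proof of Theorem 11

Remark 3 gives $K\le2\rho^2K_0$, so the upper bound follows from Theorem 9.

For the lower bound, put $O_l=\sum_{j\succeq l}o_j$, and choose $i$ with $O_i=K_0u_i$. In scenario $\mathbf p^x$, where $x\in\{0,1\}$, every arc entering $i$ has duration $x$ and all other arcs have duration $0$. Let $\mathbf A^0=\mathbf 0$, and let $\mathbf A^1$ be the indicator vector of $\{j:j\succeq i\}$.

Each $\mathbf A^x$ has zero cost in $\mathbf p^x$. In $\mathbf p^1$, the schedule $\mathbf A^0$ gives overage $1$ to exactly the jobs downstream of $i$, so $b(\mathbf A^0)=O_i$. In $\mathbf p^0$, the only mismatch of $\mathbf A^1$ is underage $1$ at job $i$, so $a(\mathbf A^1)=u_i$.

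Now let $\mathbf A$ be arbitrary, and let $I_l$ denote its underages in $\mathbf p^0$. Lemma 4(b) in $\mathbf p^0$ gives $A_j\le\sum_{l\preceq j}I_l$. In $\mathbf p^1$ it gives $R_j\ge1$ for $j\succeq i$. Therefore
$$b(\mathbf A)\ge\sum_{j\succeq i}o_j(1-A_j)\ge O_i-\sum_lO_lI_l\ge K_0u_i-K_0\sum_lu_lI_l\ge K_0\big(u_i-a(\mathbf A)\big).$$
Apply Lemma 14 with $\kappa=K_0$ and $w=u_i$. ∎

### Proof of Theorem 12

Here $m=2n$, and Remark 3 gives $K\le4n$. Theorem 9 gives the upper bound.

In scenario $\mathbf p^x$, jobs $1,\dots,c-1$ have duration $1$, job $c$ has duration $x$, and the remaining jobs have duration $0$. Let $\mathbf A^0=\mathbf 0$. Let $A^1_j=0$ for $j\le c$ and $A_j^1=1$ for $j>c$. Both schedules are nondecreasing.

Each $\mathbf A^x$ has zero cost in $\mathbf p^x$. In $\mathbf p^1$, the schedule $\mathbf A^0$ makes each of the last $n-c$ jobs wait one unit of time, so $b(\mathbf A^0)=n-c$. In $\mathbf p^0$, the only mismatch of $\mathbf A^1$ is at job $c+1$, and $a(\mathbf A^1)=1$.

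For any $\mathbf A$, Lemma 4(b) in $\mathbf p^0$ gives $A_j\le a(\mathbf A)$ for all $j$. In $\mathbf p^1$ it gives $R_j\ge1$ for $j>c$. Hence $b(\mathbf A)\ge(n-c)(1-a(\mathbf A))$. Apply Lemma 14 with $\kappa=n-c$ and $w=1$. ∎

### Proof of Theorem 13

*The network.* Jobs $1,\dots,d$ have unit rates, and the final job $e=d+1$ has $u_e=o_e=\kappa$. The arcs are $(0,e)$ and, for each $i\le d$, the arcs $(0,i)$ and $(i,e)$. Thus $K_0=\kappa+1$.

*The distributions.* Put $\gamma=2\epsilon\le1/6$ and fix a hidden index $i^*\le d$. The arcs $(0,i)$ with $i\le d$ always have duration $0$.

- With probability $1-3/\kappa$, we have $p_{0e}=2$ and all $p_{ie}=0$.
- With probability $3/\kappa$, we have $p_{0e}=1$ and $p_{ie}=\xi_i$. The $\xi_i$ are independent bits with mean $1/2$, except that $\xi_{i^*}$ has mean $1/2+\gamma$.

The schedule with $A_{i^*}=1$, $A_e=2$, and all other coordinates $0$ has expected cost $5/2-3\gamma$.

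*Near-optimal schedules reveal $i^*$.* Let $\mathbf A$ be $(1+\epsilon)$-optimal, and put $\alpha=\max_{i\le d}A_i^+$. In the two cases above, the ready time of $e$ is, respectively,
$$R=\max\{2,\alpha\},\qquad R'=\max\Big\{1,\max_{i\le d}(A_i^++\xi_i)\Big\}.$$
Since $\kappa-3\ge3$, the triangle inequality gives
$$F(\mathbf A)\ge\sum_{i\le d}A_i^++3\,\mathrm E|R-R'|. \tag{4}$$

Fix an index attaining $\alpha$, and let $\mathcal E$ be the event that its bit is $1$. This event has probability at least $1/2$. If $\alpha>2$, then $R'-R=1$ on $\mathcal E$. So (4) gives $F(\mathbf A)\ge7/2$, which contradicts near-optimality. Thus $\alpha\le2$ and $R=2$.

Put $x_i=\min\{A_i^+,1\}$. Replacing each $A_i^+$ by $x_i$ does not increase the right side of (4). This is immediate if $\alpha\le1$. If $\alpha>1$, the replacement lowers $|R-R'|$ by $\alpha-1$ on $\mathcal E$ and raises it by at most $\alpha-1$ off $\mathcal E$.

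After the replacement, $|R-R'|=1-\max_i\xi_ix_i$. With $Q_t=\{i:x_i>t\}$, we obtain
$$F(\mathbf A)\ge\int_0^1\Big(|Q_t|+3\,\mathrm{Prob}\{\xi_i=0\text{ for all }i\in Q_t\}\Big)\,dt .$$
The integrand equals $5/2-3\gamma$ when $Q_t=\{i^*\}$. In every other case it is at least $5/2$:

- it is $5/2$ for any other singleton;
- it is at least $11/4-3\gamma/2$ for a pair;
- it is at least $3$ for the empty set and for larger sets.

On the other hand, $F(\mathbf A)\le(1+\epsilon)(5/2-3\gamma)<5/2-7\gamma/4$. So $Q_t=\{i^*\}$ on a set of values of $t$ of measure greater than $1/2$. The schedule therefore determines $i^*$.

*Information.* Choose $i^*$ uniformly at random. Each of the $d$ distributions has Kullback–Leibler divergence at most $(3/\kappa)\cdot4\gamma^2=48\epsilon^2/\kappa$ from the distribution in which all bits are fair. The mutual information between $i^*$ and the $N$ samples is thus at most $48N\epsilon^2/\kappa$.

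By Fano's inequality, identifying $i^*$ with probability at least $3/4$ requires
$$48N\epsilon^2/\kappa\ \ge\ \tfrac34\ln d-\ln2\ \ge\ \tfrac14\ln d .$$
This is the claimed bound. ∎
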